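# Lower bounds for the relative concentration of the spectrum of kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Araya Valdivia's relative bounds for single eigenvalues of kernel matrices can be improved. First, we prove a non-asymptotic lower bound on the error for trace-class kernels of any sign. For regularly varying spectra it yields a necessary and sufficient condition, of Lindeberg type, for the relative error at growing indices to vanish. Second, we find the worst-case error of the $i$-th eigenvalue, up to constants, under hypotheses on eigenvalue decay and eigenfunction growth. For bounded kernels with $|\lambda_k|\lesssim k^{-\delta}$ and $\|\phi_k\|_\infty\lesssim k^s$, the optimal relative factor is $i^{s+1/2}\sqrt{\log(ei)/n}$. The condition $\delta>2s+1$ can be lowered to $\delta>s+\frac12$ and no further. At this threshold the scaling with the eigenvalue disappears for indefinite kernels, although it survives for positive ones.

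## 1. Introduction

Kernel PCA, spectral clustering and the analysis of dense networks all use the eigenvalues of a random kernel matrix in place of those of an integral operator. The number of reliable eigenvalues limits the number of components these methods can use. One therefore wants to know both where the approximation is accurate and where it must fail.

Koltchinskii and Giné [11] proved convergence of the whole spectrum in an $\ell_2$ metric. This says little about small eigenvalues, and for positive kernels Braun [7] gave bounds that scale with the eigenvalue. Araya Valdivia [1] obtained such relative bounds for indefinite kernels under a summability hypothesis H, with explicit rates under three hypotheses $\mathrm H_1,\mathrm H_2,\mathrm H_3$. That paper leaves three questions open:

- Can the variance term be improved?
- Can the residual matrix be bounded more tightly?
- Can H be removed?

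Our first result concerns an individual kernel. On a logarithmic scale, the kernel matrix underestimates the spectrum by at least a truncated second moment of a weighted sum of squared eigenfunctions. For regularly varying spectra, this identifies the exact condition that should replace the sup-norm variance term of [1].

Our second result concerns classes of kernels. We give the optimal version of the table of rates in [1, Theorem 2], with matching upper and lower bounds, and extend it to bounded kernels for which H fails. Some rates of [1] improve by a power of $i$, one is already optimal in the range of relative accuracy, and others need an extra logarithm to be true.

### Overview

Section 2 fixes the setting and discusses earlier work. Section 3 states the results and the propositions behind them. Section 4 compares the rates, and Section 5 gives examples. The proofs are in the Appendix.

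### Notation

The constants in $\lesssim$ and $\asymp$ depend only on the parameters $\delta,s,M$ of a class, and are universal for general kernels. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$. The $j$-th largest singular value is $\sigma_j$. For a kernel $F$, $\|F\|_\infty$ is the larger of its essential suprema on $\Omega^2$ and on the diagonal.

## 2. Preliminaries

Let $(\Omega,\mu)$ be a probability space and $W$ a symmetric, square integrable kernel. Its integral operator $T_W$ has eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. Only eigenfunctions with $\lambda_k\ne0$ enter our sums and hypotheses.

Let $X,X_1,\dots,X_n$ be i.i.d. with law $\mu$. For a kernel $F$ put $T_n(F)=\frac1n(F(X_a,X_b))_{a,b\le n}$, and write $T_n=T_n(W)$. Its eigenvalues are ordered by modulus and completed with zeros. We study
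$$\mathrm{Err}_i=\big|\,|\lambda_i(T_n)|-|\lambda_i|\,\big|.$$

A lower bound for $\mathrm{Err}_i$ is also one for $|\lambda_i(T_n)-\lambda_i|$. Upper bounds need the moduli: if $\varepsilon,\varepsilon'$ are independent signs, the kernel $\varepsilon\otimes\varepsilon'+\varepsilon'\otimes\varepsilon$ has eigenvalues $\pm1$, and the sign of $\lambda_1(T_n)$ is random.

We call $W$ *summable* if $\sum_k|\lambda_k|<\infty$ and $W(x,x)=\sum_k\lambda_k\phi_k(x)^2$ almost everywhere. Every entry of $T_n$ is then almost surely given by the spectral expansion. Hypothesis H of [1] asks in addition that $\sum_k|\lambda_k|\phi_k^2$ be bounded.

As in [1], put
$$W_R=\sum_{k\le R}\lambda_k\phi_k\otimes\phi_k,\qquad \Phi_R=n^{-1/2}(\phi_k(X_a))_{a\le n,\,k\le R},\qquad \Lambda_R=\operatorname{diag}(\lambda_1,\dots,\lambda_R).$$
Then $T_n=\Phi_R\Lambda_R\Phi_R^T+E_R$, where $E_R=T_n(W-W_R)$ is the residual matrix. For summable kernels the triangle inequality gives
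$$\mathbb E\|E_R\|_{tr}\le\sum_{k>R}|\lambda_k|.\tag{1}$$
Finally, let $K_j=\sum_{k\le j}\phi_k^2$. The variance term of [1] is $\mathcal V_1(j)=\|K_j\|_\infty$.

### 2.1. Related work

For positive kernels and covariance operators, relative upper bounds were obtained by Ostrovskii and Rudi [13], Jirak and Wahl [8], and Barzilai and Shamir [3]. Stankewitz and Wahl [16] treat Mercer kernels under a local Weyl law, and Bae and Polonik [2] give first-order expansions. The bounds of [8, 16] use spectral gaps, and for a particular kernel they can be smaller than our worst-case rates.

Less is known about lower bounds. Wahl [22] has two-sided estimates for covariance operators with separated eigenvalues. The coupon collector example shows that isotropic covariance estimation needs a logarithm [21], and our positive extremal kernels adapt it. Necessary and sufficient conditions are known for the Marchenko–Pastur law [23]. We know of no such criterion for relative accuracy of kernel eigenvalues, and of no matching bounds for the classes of [1].

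## 3. Main results

For $\tau>0$ define
$$Q_\tau(x)=\sum_k\frac{|\lambda_k|}{|\lambda_k|+\tau}\phi_k(x)^2,\qquad \mathcal D_n(\tau)=\mathbb E\Big[Q_\tau(X)\Big(1\wedge\frac{Q_\tau(X)}n\Big)\Big].$$

**Theorem 1.** *Let $W$ be summable and suppose that $\mathbb EQ_\tau(X)\ge16$. Then for every $n$,*
$$\mathbb E\sum_{j\ge1}\log\frac{|\lambda_j|+\tau}{|\lambda_j(T_n)|+\tau}\ \ge\ 2^{-10}\,\mathcal D_n(\tau).$$
*If $T_W$ is positive, the left side is also $\lesssim\log(e+\lambda_1/\tau)\,\mathcal D_n(\tau)$.*

To first order, the $j$-th summand is the relative underestimation of $|\lambda_j|$, weighted by $|\lambda_j|/(|\lambda_j|+\tau)$. The lower bound assumes nothing about signs, gaps or eigenfunctions. It gives the necessity in the following criterion, where non-integer indices are rounded up and
$$\mathcal L_n(j)=\frac1j\,\mathbb E\Big[K_j(X)\Big(1\wedge\frac{K_j(X)}n\Big)\Big].$$

**Corollary 2.** *Let $W$ be summable, with $|\lambda_k|$ regularly varying of index $-\delta$, where $\delta>1$. Let $i_n\to\infty$. The following are equivalent.*

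*(a) For every $u>0$, $|\lambda_{ui_n}(T_n)|/|\lambda_{ui_n}|\to1$ in probability.*

*(b) For every $u>0$, $\mathcal L_n(ui_n)\to0$.*

**Remark 1.** Since $\mathbb EK_j(X)=j$, condition (b) is the Lindeberg condition $j^{-1}\mathbb E[K_j\mathbf 1\{K_j>\epsilon n\}]\to0$ for all $\epsilon>0$ and all $j=ui_n$. Section 5.4 shows that the equivalence fails at $\delta=1$.

We now turn to classes of kernels. Fix $M\ge2$ and $s\ge0$. Each class below consists of the kernels, on arbitrary probability spaces, for which some ordered eigenbasis satisfies
$$|W|\le M,\qquad|\lambda_k|\le Mf(k),\qquad\|\phi_k\|_\infty\le Mg(k).$$
When $\sum_kf(k)<\infty$, we also require $W$ to be summable.

| Class | $f(k)$ | $g(k)$ | Assumption | Counterpart in [1] |
|---|---|---|---|---|
| $\mathcal C_1$ | $k^{-\delta}$ | $k^s$ | $\delta>s+\frac12$ | $\mathrm H_1$: $\delta>2s+1$ |
| $\mathcal C_1'$ | $k^{-\delta}$ | $k^s$ | $\frac12\le\delta\le s+\frac12$ | none |
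| $\mathcal C_1^+$ | $k^{-\delta}$ | $k^s$ | $1<\delta\le2s+1$, $T_W$ positive | none |
| $\mathcal C_2$ | $e^{-\delta k}$ | $k^s$ | $\delta>0$ | $\mathrm H_2$: $\delta>s$ |
| $\mathcal C_3$ | $e^{-\delta k}$ | $e^{sk}$ | $\delta>s>0$ | $\mathrm H_3$: $\delta>2s$ |

**Theorem 3.** *For each class $\mathcal C$ and all $1\le i\le n$,*
$$\sup_{W\in\mathcal C}\mathbb E\,\mathrm{Err}_i\asymp B(i,n),$$
*where $B(i,n)$ is given by the following table.*

| Class | $B(i,n)$ |
|---|---|
| $\mathcal C_1$ | $i^{-\delta}\ \wedge\ i^{-\delta+s+1/2}\sqrt{\log(ei)/n}$ |
| $\mathcal C_1'$ | $i^{-\delta}\ \wedge\ \sqrt{\log(en)/n}$ |
| $\mathcal C_1^+$ | $i^{-\delta}\ \wedge\ i^{-\delta/2}\sqrt{\log(ei)/n}$ |
| $\mathcal C_2$ | $e^{-\delta i}\ \wedge\ e^{-\delta i}\,i^{s+1/2}\sqrt{\log(ei)/n}$ |
| $\mathcal C_3$ | $e^{-\delta i}\ \wedge\ e^{(s-\delta)i}/\sqrt n$ |

*Moreover, some $W\in\mathcal C$ has $\mathrm{Err}_i\gtrsim B(i,n)$ with probability $\gtrsim1$. In the single case $f(k)=1/k$, the upper bound is asserted only when the second term attains the minimum.*

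**Remark 2.** In the parameter ranges of [1], the lower bounds are attained by positive kernels. In $\mathcal C_1^+$, positivity can be replaced by H with constant $M$. Our upper bounds are in expectation, and we do not optimize the dependence on the confidence level.

### 3.1. Approximation, perturbation and concentration

The upper bounds follow the three steps of [1], with a change in each.

**Approximation step.** We flatten the first $i$ eigenvalues instead of removing them:
$$F_\pm=W-W_i\pm|\lambda_i|\sum_{k\le i}\phi_k\otimes\phi_k .$$
Both kernels have operator norm $|\lambda_i|$. Writing $\rho(F)=\operatorname{ess\,sup}_x\|F(x,\cdot)\|_{2}$, we have
$$\rho_i^2:=\rho(F_\pm)^2=\Big\|\sum_k(\lambda_k^2\wedge\lambda_i^2)\phi_k^2\Big\|_\infty,\qquad\|F_\pm\|_2^2=\sum_k\lambda_k^2\wedge\lambda_i^2 .$$

**Perturbation step.** Deviations in both directions reduce to upper bounds on operator norms.

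**Proposition 4.** *Let $\xi=\max_\pm(\|T_n(F_\pm)\|_{op}-|\lambda_i|)_+$ and $\zeta=1\wedge\|\Phi_i^T\Phi_i-I\|_{op}$. Then $\mathrm{Err}_i\le\xi+2|\lambda_i|\zeta$, and $|\lambda_i|\,\mathbb E\zeta\lesssim\rho_i\sqrt{\log(ei)/n}$.*

**Concentration step.** To control $\xi$ we need a norm bound with leading constant exactly one.

**Proposition 5.** *Let $F$ be a bounded kernel. Let $d\in[1,n]$ satisfy either $d=n$ or $\|F\|_2^2\le d\,\|T_F\|_{op}^2$. Then*
$$\mathbb E\big(\|T_n(F)\|_{op}-\|T_F\|_{op}\big)_+\lesssim\rho(F)\sqrt{\frac{\log(ed)}n}+\|F\|_\infty\frac{\log(en)}n .$$

Rudelson and Vershynin [14] and Tropp [19] proved related bounds for random submatrices, with a larger constant in front of the operator norm. Applied to $E_R$, Proposition 5 replaces the leading term $\sum_{k>R}|\lambda_k|$ of [1] by $|\lambda_{R+1}|$.

The lower bounds in Theorem 3 come from the occupancy of many small sets.

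**Lemma 6.** *Let $N_1,\dots,N_r$ count the sample points in $r$ disjoint sets of measure $p$, where $rp\le\frac12$. Put $\theta^2=(3+\frac1{18}\log r)/(np)$.*

*(i) With probability $\gtrsim1$, $\min_jN_j\le(1-\theta)_+\,np$.*

*(ii) Suppose $\theta\le\frac12$. With probability tending to one as $r\to\infty$, at least $r^{1/4}$ counts are $\le(1-\theta)np$, and at least $r^{1/4}$ counts are $\ge(1+\theta)np$.*

## 4. Rate analysis and further related work

Under $\mathrm H_1$ with $s\ge1$, the first regime of [1, Theorem 2] has relative factor $i^{\frac\delta{\delta-1}(s+\frac12)}n^{-1/2}$. This is small up to the index $n^{\frac{\delta-1}{\delta(2s+1)}}$. Theorem 3 shows that the true limit is $(n/\log n)^{1/(2s+1)}$, whatever $\delta$ is.

Under $\mathrm H_1$ with $s=0$, and in the first regime of $\mathrm H_2$, the powers in [1] are optimal. However, a factor $\sqrt{\log(ei)}$ is missing, and the bounds cannot hold uniformly over the class without it. Under $\mathrm H_3$, the rate of [1] is optimal as long as it is below $e^{-\delta i}$.

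Outside the range of [1], signs matter. Suppose that $1<\delta\le s+\frac12$. The worst-case error stays below the scale $i^{-\delta}$ up to the index $(n/\log n)^{1/\delta}$ for positive kernels, but only up to $(n/\log n)^{1/(2\delta)}$ for indefinite ones. In $\mathcal C_1'$, even the first eigenvalue has no uniform parametric rate.

For $\delta=\frac12$, the upper bound in $\mathcal C_1'$ uses only $|W|\le M$. Swartworth and Woodruff [17] showed that a random principal submatrix of a bounded matrix approximates its whole normalized spectrum at rate $n^{-1/2}$, up to logarithms. Theorem 3 gives the exact logarithm for the modulus of each eigenvalue.

## 5. Illustrative examples

### 5.1. Legendre kernels

Let the $\phi_k$ be the normalized Legendre polynomials on $[-1,1]$, in order of degree, an example mentioned in [1]. Here $\mathcal V_1(i)=i^2$, so bounds based on $\mathcal V_1$ stop at $i\approx\sqrt n$.

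However, $K_i(x)\lesssim i(1-x^2)^{-1/2}$ by [18, Theorem 7.3.3]. By dominated convergence, condition (b) holds whenever $i_n=o(n)$. For any spectrum as in Corollary 2, the relative error therefore vanishes along every such sequence.

### 5.2. The proximity graphon

The kernel $\mathbf 1\{\langle x,y\rangle\ge0\}$ on $\mathbb S^{m-1}$, $m\ge3$, does not satisfy H, and [1] treats only its compositions. The eigenvalues computed there satisfy $|\lambda_k|\asymp k^{-m/(2m-2)}$, with constants depending on $m$.

The addition theorem gives $\rho_i^2=\|F_\pm\|_2^2\asymp i\lambda_i^2$ and $\|F_\pm\|_\infty\le1+2\sum_{|\lambda_k|\ge|\lambda_i|}|\lambda_k|\lesssim i|\lambda_i|$. Propositions 4 and 5 then yield, for the graphon itself,
$$\mathbb E\,\mathrm{Err}_i\lesssim|\lambda_i|\Big(\sqrt{i\log(ei)/n}+i\log(en)/n\Big).$$

### 5.3. One kernel that needs the logarithm

The extremal kernels of Theorem 3 may depend on $i$ and $n$, but a fixed kernel already shows that the logarithm is needed. Fix $\delta>1$. Choose powers of two $i_m\ge2$ with $i_{m+1}\ge i_m^5$ and $\sum_{l>m}i_l^{1-\delta}\le i_m^{-\delta-1}$. On $[0,1]$ put
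$$W(x,y)=\sum_mi_m^{1-\delta}\,\mathbf 1\{\lfloor i_mx\rfloor=\lfloor i_my\rfloor\}.$$
The eigenfunctions are Walsh functions, and $\lambda_k=\sum_{m:\,i_m\ge k}i_m^{-\delta}\le2k^{-\delta}$. Thus $\mathrm H_1$ holds with $s=0$.

Take $i=i_m$ and $n=i^2$, and apply Lemma 6(ii) to half of the intervals of length $1/i$. With probability tending to one, the matrix of the $m$-th term has fewer than $i-i_{m-1}$ eigenvalues above $(1-\theta)i^{-\delta}$. The earlier terms together have rank at most $i_{m-1}$, and the later ones have norm at most $i^{-\delta-1}$. Hence
$$\lambda_i-\lambda_i(T_n)\ge(\theta-1/i)\,i^{-\delta}\gtrsim i^{-\delta+1/2}\sqrt{\log i/n}.$$

### 5.4. The criterion fails at $\delta=1$

Let $a_m=m!$. Let $n_m$ grow so fast that $\sum_ma_{m+1}/n_m\le1$ and $n_m\sum_{l>m}a_{l+1}/n_l\to0$. Take disjoint sets $A_k$ with $\mu(A_k)=1/n_m$ for $a_m\le k<a_{m+1}$, and put
$$W=\sum_k\frac{\mathbf 1_{A_k}\otimes\mathbf 1_{A_k}}{k\,\mu(A_k)},\qquad\text{so that }\lambda_k=1/k.$$

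Consider $n=n_m$ and $i=\sqrt{a_ma_{m+1}}$, and let $N_k$ count the sample points in $A_k$. With probability tending to one, the nonzero eigenvalues of $T_n$ are the nonzero numbers $N_k/k$ for $a_m\le k<a_{m+1}$, together with $o(i)$ others.

These $N_k$ are binomial with mean one. The number of $k$ with $N_k/k>1/(ui)$ therefore has mean $(1+o(1))ui$, and by negative association [9] its variance is at most its mean. So (a) holds along $n_m$. Yet $K_{ui}=n$ on $A_k$ for $a_m\le k\le ui$, which gives $\mathcal L_n(ui)\to1$.

## 6. Conclusion

For regularly varying spectra with $\delta>1$, a Lindeberg condition decides relative accuracy. Over classes of bounded kernels, the rates of [1] have an optimal form, and scaling bounds under polynomial hypotheses exist exactly when $\delta>s+\frac12$.

We leave two points open. One is the worst-case error for $f(k)=1/k$ beyond the range of relative accuracy. The other is an exact criterion for kernels that are not trace class, where Section 5.4 shows that errors can cancel.

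## Appendix A. Proofs

We use the matrix Bernstein inequality with intrinsic dimension ([12], [20, Section 7.3]) in the following form. Let $y_1,\dots,y_n$ be i.i.d. vectors in a separable Hilbert space, with $\|y_1\|^2\le Q$ and $\Gamma=\mathbb E\,y_1\otimes y_1$. If $d\ge1$ and $\nu^2\ge\|\Gamma\|_{op}\vee(\operatorname{tr}\Gamma/d)$, then
$$\mathbb E\Big\|\frac1n\sum_ay_a\otimes y_a-\Gamma\Big\|_{op}\lesssim\nu\sqrt{\frac{Q\log(ed)}n}+\frac{Q\log(ed)}n.\tag{2}$$
This is the cited inequality with variance bound $\frac Qn(\Gamma+\nu^2w\otimes w)$, where $w$ is any unit vector.

### A.1. Proof of Theorem 1

**Reduction to a determinant.** Let $z(x)=(|\lambda_k|^{1/2}\phi_k(x))_k\in\ell_2$, let $Z$ have rows $z(X_a)/\sqrt n$, and let $S=\operatorname{diag}(\operatorname{sign}\lambda_k)$. Then $T_n=ZSZ^*$, and $Z^*Z$ has mean $\Sigma=\operatorname{diag}(|\lambda_k|)$. Put
$$y_a=(\Sigma+\tau)^{-1/2}z(X_a),\qquad\Gamma=\mathbb E\,y_1\otimes y_1\preceq I,\qquad\Delta=\frac1n\sum_ay_a\otimes y_a-\Gamma .$$
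Write $Q=\|y_1\|^2=Q_\tau(X_1)$ and $\mathcal D=\mathcal D_n(\tau)$. Note that
$$I+\Delta=(\Sigma+\tau)^{-1/2}(Z^*Z+\tau)(\Sigma+\tau)^{-1/2}.$$

Horn's inequality gives $\prod_{j\le k}\sigma_j(T_n)\le\prod_{j\le k}\sigma_j(Z^*Z)$ for every $k$. The function $t\mapsto\log(1+e^t/\tau)$ is convex and increasing. By weak majorization [4, Chapter II],
$$\sum_j\log\frac{|\lambda_j|+\tau}{|\lambda_j(T_n)|+\tau}\ge-\log\det(I+\Delta),\tag{3}$$
with equality when $T_W$ is positive.

Let $G$ be self-adjoint and trace class, with $\|G\|_{op}\le\frac12$. Apply $\log\det A\le\operatorname{tr}(A-I)$ to $A=(I-G)^{1/2}(I+\Delta)(I-G)^{1/2}$, and use $-x-\log(1-x)\le x^2$ for $|x|\le\frac12$. This gives
$$-\log\det(I+\Delta)\ge-\operatorname{tr}\Delta+\operatorname{tr}(G\Delta)-\|G\|_{HS}^2.\tag{4}$$

**Choice of $G$.** Put $u_a=y_a/\sqrt{n\vee\|y_a\|^2}$ and $P=(I+\sum_au_a\otimes u_a)^{-1}$. Let $P'$ be the same resolvent with $a=1$ left out. We take $G=(\mathbb EP-P)/32$.

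We have $\|u_1\|^2=1\wedge(Q/n)$, and the Sherman–Morrison formula gives
$$P'-P=\frac{P'u_1\otimes P'u_1}{1+\langle u_1,P'u_1\rangle}.$$
By the Efron–Stein inequality, applied to each matrix entry,
$$\mathbb E\|P-\mathbb EP\|_{HS}^2\le n\,\mathbb E\|P'-P\|_{HS}^2\le n\,\mathbb E\|u_1\|^4\le\mathcal D .$$

Since $\mathbb E\Delta=0$ and $P'$ is independent of $y_1$, exchangeability gives
$$32\,\mathbb E\operatorname{tr}(G\Delta)=\mathbb E\langle y_1,(P'-P)y_1\rangle-\mathbb E\operatorname{tr}\big((P'-P)\Gamma\big).\tag{5}$$
For a fixed unit vector $w$, Jensen's inequality gives
$$\mathbb E\langle w,P'w\rangle\ge\Big(1+\sum_{a\ge2}\mathbb E\langle w,u_a\rangle^2\Big)^{-1}\ge\frac12.$$
The first term on the right of (5) is therefore at least
$$\frac12\,\mathbb E\frac{\langle y_1,P'y_1\rangle^2}{n\vee Q}\ge\frac18\,\mathbb E\frac{Q^2}{n\vee Q}=\frac{\mathcal D}8 .$$
The subtracted term is at most $\mathbb E[1\wedge(Q/n)]$. Two increasing functions of $Q$ are positively correlated, so this is at most $\mathcal D/\mathbb EQ\le\mathcal D/16$.

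Taking expectations in (4) gives the lower bound $\mathcal D/512-\mathcal D/1024=2^{-10}\mathcal D$.

**The reverse inequality.** Split $\Delta=\Delta_1+\Delta_2$ into the centered contributions of the vectors with $\|y_a\|^2\le n$ and with $\|y_a\|^2>n$. Then
$$\mathbb E\|\Delta_1\|_{HS}^2\le\frac{\mathbb E[Q^2\mathbf 1_{Q\le n}]}n\le\mathcal D,\qquad\mathbb E\|\Delta_2\|_{tr}\le2\,\mathbb E[Q\mathbf 1_{Q>n}]\le2\mathcal D.\tag{6}$$
Let $\psi(x)=\max_{|t|\le1}(tx-t^2/2)$. Then
$$\operatorname{tr}\psi(\Delta)\le\sup_{\|G\|_{op}\le1}\big(\operatorname{tr}(G\Delta)-\tfrac12\|G\|_{HS}^2\big)\le\tfrac12\|\Delta_1\|_{HS}^2+\|\Delta_2\|_{tr}.$$
Every eigenvalue $x$ of $\Delta$ satisfies $1+x\ge\tau/(\tau+\lambda_1)$. On this range, $x-\log(1+x)\lesssim\log(e+\lambda_1/\tau)\,\psi(x)$. Equality in (3) and $\mathbb E\operatorname{tr}\Delta=0$ finish the proof. ∎

### A.2. Proof of Corollary 2

Both conditions are unchanged when $i_n$ is multiplied by a constant. It therefore suffices to prove each conclusion for $u=1$. Write $i=i_n$ and $\tau=|\lambda_i|$.

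**(a) implies (b).** Since $Q_\tau\ge K_i/2$, Theorem 1 applies for large $n$ and gives
$$\mathcal L_n(i)\lesssim\int_0^\infty\mathbb E\Big(\log\frac{|\lambda_{ui}|+\tau}{|\lambda_{ui}(T_n)|+\tau}\Big)_+du .$$
By (a), the variable inside the expectation tends to zero in probability for each $u$. Fix $0<\epsilon<\delta-1$. Potter's bounds [5] show that this variable is at most
$$\log(1+|\lambda_{ui}|/\tau)\le\log\big(1+C(u^{-\delta-\epsilon}\vee u^{-\delta+\epsilon})\big),$$
which is integrable in $u$. Dominated convergence gives (b).

**(b) implies (a).** Fix a small $\epsilon>0$. By Karamata's theorem [5], there is $L\ge2$ such that $R=\lceil Li\rceil$ satisfies $\sum_{k>R}|\lambda_k|\le\epsilon^3i\tau$ for large $n$. By (1), with probability at least $1-\epsilon$, at most $\epsilon i$ singular values of $E_R$ exceed $\epsilon\tau$.

Let $H=\Phi_R^T\Phi_R$. The splitting (6) applies to $H-I$, with $R\,\mathcal L_n(R)=o(i)$ in place of $\mathcal D$. Hence only $o_{\mathbb P}(i)$ eigenvalues of $H$ lie outside $[1-\epsilon,1+\epsilon]$. Replace them by $1$ and call the result $\tilde H$.

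The matrix $H^{1/2}\Lambda_RH^{1/2}$ has the same nonzero eigenvalues as $\Phi_R\Lambda_R\Phi_R^T$. It differs by a matrix of rank $o_{\mathbb P}(i)$ from $\tilde H^{1/2}\Lambda_R\tilde H^{1/2}$, whose $j$-th singular value lies between $(1-\epsilon)|\lambda_j|$ and $(1+\epsilon)|\lambda_j|$. By Weyl's inequalities, with probability at least $1-\epsilon-o(1)$,
$$(1-\epsilon)|\lambda_{(1+2\epsilon)i}|-\epsilon\tau\le|\lambda_i(T_n)|\le(1+\epsilon)|\lambda_{(1-2\epsilon)i}|+\epsilon\tau .$$
Divide by $\tau$, let $n\to\infty$, and then let $\epsilon\to0$. ∎

### A.3. Proof of Proposition 4

When the sign in $F_\pm$ is that of $\lambda_i$, the kernel $W-F_\pm$ has rank less than $i$. Hence $\sigma_i(T_n)\le|\lambda_i|+\xi$.

For the other direction we may assume $\lambda_i\ne0$ and $\zeta<1$. The column space $\mathcal U$ of $\Phi_i$ then has dimension $i$, and $w^T\Phi_i\Phi_i^Tw\ge1-\zeta$ for unit vectors $w\in\mathcal U$. Since $T_n(F_\pm)=E_i\pm|\lambda_i|\Phi_i\Phi_i^T$, the two signs together give
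$$|w^TE_iw|\le\xi+\zeta|\lambda_i|.$$

All singular values of $\Phi_i\Lambda_i\Phi_i^T$ on $\mathcal U$ are at least $(1-\zeta)|\lambda_i|$. Compressing $T_n$ to $\mathcal U$ therefore gives $\sigma_i(T_n)\ge(1-2\zeta)|\lambda_i|-\xi$.

Finally, (2) and $\zeta\le1$ give $\mathbb E\zeta\lesssim\sqrt{\mathcal V_1(i)\log(ei)/n}$, and $\lambda_i^2\mathcal V_1(i)\le\rho_i^2$. ∎

### A.4. Proof of Proposition 5

Write $\rho=\rho(F)$ and $\kappa=\|F\|_\infty$. Let $\gamma$ be the right side of the claim, and put $\omega=\|T_F\|_{op}+\gamma$. We may assume $n\ge2$ and $\kappa>0$. Since $\|F\|_2^2\le\rho^2\le n\gamma^2$, either assumption on $d$ gives $\|F\|_2^2\le d\omega^2$.

Let $A$ be $T_n(F)$ with its diagonal set to zero. This changes the norm by at most $\kappa/n\le\gamma$. We compare $A^2$ with the matrix $H=T_n(F^{\circ2})$ of the composed kernel $F^{\circ2}(x,y)=\int F(x,z)F(z,y)\,d\mu(z)$. Define
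$$\Xi_{ab}=\frac1{n^2}\sum_{c\ne a,b}\big(F(X_a,X_c)F(X_c,X_b)-F^{\circ2}(X_a,X_b)\big).$$
Then $A^2=\Xi+\frac{n-2}nH+\frac1n\operatorname{diag}H$, so $\|A\|_{op}^2\le\|\Xi\|_{op}+\|H\|_{op}$.

**The main term.** $H$ is the Gram matrix of the vectors $F(X_a,\cdot)/\sqrt n$, and $\mathbb E\,F(X,\cdot)\otimes F(X,\cdot)=T_F^2$. Inequality (2) with $\nu=\omega$ gives
$$\mathbb E(\|H\|_{op}-\|T_F\|_{op}^2)_+\lesssim\omega\gamma,\qquad\text{and hence}\qquad\mathbb E\|H\|_{op}\lesssim\omega^2 .$$

**The fluctuation.** We decouple by a random partition, as in [6]. Let $J$ be a uniformly random subset of $\{1,\dots,n\}$. Obtain $\Xi^J$ from $\Xi$ by keeping only the terms with $a,b\in J$ and $c\notin J$. A term is kept with probability $\frac18$ if $a\neq b$, and $\frac14$ if $a=b$. Therefore
$$\Xi=8\,\mathbb E_J\Xi^J-4\operatorname{diag}(\mathbb E_J\Xi^J),\qquad\mathbb E\|\Xi\|_{op}\le12\,\mathbb E\|\Xi^J\|_{op}.$$

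Put $v(y)=n^{-1/2}(F(X_a,y))_{a\in J}$. Conditionally on $J$ and $(X_a)_{a\in J}$,
$$\Xi^J=\frac1n\sum_{c\notin J}\big(v(X_c)\otimes v(X_c)-H_J\big)$$
is a centered i.i.d. sum, where $H_J$ is the principal submatrix of $H$ on $J$.

Let $Q=2\rho^2+2\kappa^2\log(en)/n$. For almost every $y$, the variable $n\|v(y)\|^2/\kappa^2$ is a sum of independent $[0,1]$ variables with total mean at most $n\rho^2/\kappa^2$. Chernoff's bound gives $\mathbb P(\|v(y)\|^2>Q)\le n^{-2}$. Since $\|v\|\le\kappa$, the vectors with $\|v\|^2>Q$ contribute at most $2\kappa^2/n^2\le2\gamma^2$ to $\mathbb E\|\Xi^J\|_{op}$, centering included.

To the remaining vectors we apply (2) conditionally, with $\nu^2=\|H_J\|_{op}\vee(\operatorname{tr}H_J/d)$. We have $Q\log(ed)/n\lesssim\gamma^2$ and
$$\mathbb E\nu^2\le\mathbb E\|H\|_{op}+\|F\|_2^2/d\lesssim\omega^2.$$
Hence $\mathbb E\|\Xi\|_{op}\lesssim\omega\gamma$.

Altogether, $\mathbb E(\|A\|_{op}^2-\|T_F\|_{op}^2)_+\lesssim\omega\gamma$. Distinguishing whether $\|A\|_{op}\le\omega$ or not gives
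$$(\|A\|_{op}-\|T_F\|_{op})_+\le\gamma+\omega^{-1}(\|A\|_{op}^2-\|T_F\|_{op}^2)_+,$$
and the claim follows. ∎

### A.5. Proof of Theorem 3: upper bounds

**The bound $f(i)$.** It suffices to show $\mathbb E\sigma_i(T_n)\lesssim f(i)$. For exponential decay, use (1) with $R=i-1$. For polynomial decay take $R=\lfloor i/2\rfloor$, so that $\sigma_i(T_n)\le\sigma_{i-R}(E_R)$.

- If $\delta>1$, use (1) and $\sigma_{i-R}(E_R)\le2\|E_R\|_{tr}/i$.
- If $\frac12<\delta<1$, split $E_R$ into its off-diagonal part $A$ and its diagonal $D$. Then $\mathbb E\|A\|_{HS}^2\lesssim i^{1-2\delta}$ and $\mathbb E\|D\|_{tr}\le M+\sum_{k\le R}|\lambda_k|\lesssim i^{1-\delta}$. Use $\sigma_{i-R}(E_R)\lesssim\|A\|_{HS}/\sqrt i+\|D\|_{tr}/i$.
- If $\delta=\frac12$, use $\|T_n\|_{HS}\le M$.

From now on we assume that the second term of $B(i,n)$ attains the minimum. Put $\kappa=\max_\pm\|F_\pm\|_\infty$.

**The classes $\mathcal C_1,\mathcal C_1^+,\mathcal C_2$.** Let $\beta=\delta$ for $\mathcal C_1^+$, and $\beta=2s+1$ otherwise. Put $V=i^\beta$ and $\eta=\sqrt{V\log(ei)/n}\le1$. We must show $\mathbb E\,\mathrm{Err}_i\lesssim f(i)\eta$.

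If $\lambda_i=0$, then $\rho_i=0$. Otherwise define a real number $R\ge i$ by $|\lambda_i|=Mf(R)$. Splitting the sums at $R$ gives
$$\|F_\pm\|_2^2\lesssim R\lambda_i^2,\qquad\rho_i^2\lesssim f(R)^2R^\beta .$$
In $\mathcal C_1^+$, the second estimate follows instead from $\sum_k|\lambda_k|\phi_k^2\le M$.

In each of these classes, $f(R)^2R^\beta\log(eR)\lesssim f(i)^2V\log(ei)$. Propositions 4 and 5, with $d\lesssim R$, therefore give
$$\mathbb E\,\mathrm{Err}_i\lesssim f(i)\eta+\kappa\log(en)/n.\tag{7}$$

We have two bounds for $\kappa$, the first of which requires summability:
$$\kappa\le\Big\|\sum_k(|\lambda_k|\wedge|\lambda_i|)\phi_k^2\Big\|_\infty,\qquad\kappa\le M+2\Big\|\sum_{k\le i}|\lambda_k|\phi_k^2\Big\|_\infty.\tag{8}$$
The first gives $\kappa\lesssim f(i)V$ in $\mathcal C_1^+$, in $\mathcal C_2$, and in $\mathcal C_1$ with $\delta>2s+1$. The second gives the same in $\mathcal C_1$ with $\delta<2s+1$. At $\delta=2s+1$ it gives $\kappa\lesssim f(i)V\log(ei)$.

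If $V\le\sqrt n$, then $V\log^2(en)/n\lesssim\eta$. If $V>\sqrt n$, then $\log(en)\lesssim\log(ei)$, so $V\log(en)/n\lesssim\eta^2\le\eta$. Thus (7) settles every case except $\mathcal C_1$ with $\delta=2s+1$ and $V>\sqrt n$.

**The remaining case in $\mathcal C_1$.** Here $f(i)=1/V$ and $\log(en)/n\lesssim\eta^2/V$. Let $F=F_\pm$. For each $j\ge0$, $F$ is the sum of a kernel bounded by $C_0(j+1)$ and of $W-W_{2^ji}$, and $\rho(W-W_{2^ji})^2\lesssim2^{-j}/V$. Hence, for almost every $x$,
$$\int F(x,y)^2\,\mathbf 1\{|F(x,y)|>2C_0(j+1)\}\,d\mu(y)\lesssim2^{-j}/V .$$
Summing over $j$ and using $\rho_i^2\lesssim1/V$, we get $\int F^2e^{c|F|}d\mu(y)\lesssim1/V$ with $c=1/(4C_0)$.

Let $F''=F\mathbf 1\{|F|>1/\eta\}$. Then
$$\int(e^{c|F''|}-1)\,d\mu(y)\le c\eta\int F^2e^{c|F|}d\mu(y)\lesssim\eta/V.$$
The Schur test gives $\|T_{F''}\|_{op}\lesssim\eta/V$. For the matrix, the same test and the exponential moment bound give
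$$\mathbb E\|T_n(F'')\|_{op}\le\frac\kappa n+\frac1n\,\mathbb E\max_a\sum_{b\ne a}|F''(X_a,X_b)|\lesssim\frac{\log(en)}n+\frac\eta V\lesssim\frac\eta V .$$

Proposition 5, applied to $F-F''$ with $d=n$, has error
$$\lesssim\sqrt{\log(en)/(Vn)}+\log(en)/(\eta n)\lesssim\eta/V.$$
Hence $\mathbb E\xi\lesssim\eta/V$, and Proposition 4 concludes.

**The class $\mathcal C_1'$.** Let $t=\sqrt{\log(en)/n}\le1$. Bessel's inequality gives $\sum_k\lambda_k^2\phi_k^2\le M^2$.

If $|\lambda_i|\ge t$, then $\rho_i\le M$, and (8) gives $\kappa\le M+2M^2/t$. Propositions 4 and 5 with $d=n$ give $\mathbb E\,\mathrm{Err}_i\lesssim t$.

If $|\lambda_i|<t$, let $j<i$ be the number of eigenvalues of modulus at least $t$. The kernel $W-W_j$ has operator norm below $t$, row norms at most $M$, and supremum at most $M+M^2/t$. Proposition 5 gives $\mathbb E\sigma_i(T_n)\le\mathbb E\|E_j\|_{op}\lesssim t$.

**The class $\mathcal C_3$.** Put $a_k=|\lambda_k|\wedge|\lambda_i|$. Let $\hat\Sigma$ be the empirical second moment operator of the vector $(a_k^{1/2}\phi_k(X))_k$, whose mean is $\Sigma=\operatorname{diag}(a_k)$.

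Factoring $T_n(F_\pm)$ as in Section A.1 gives $\|T_n(F_\pm)\|_{op}\le\|\hat\Sigma\|_{op}$. Also, $|\lambda_i|(\Phi_i^T\Phi_i-I)$ is a block of $\hat\Sigma-\Sigma$. Proposition 4 therefore gives
$$\mathbb E\,\mathrm{Err}_i\le3\,\mathbb E\|\hat\Sigma-\Sigma\|_{HS}\le\frac3{\sqrt n}\Big\|\sum_ka_k\phi_k^2\Big\|_2\le\frac3{\sqrt n}\sum_ka_k\|\phi_k\|_\infty\lesssim\frac{e^{(s-\delta)i}}{\sqrt n}.\qquad∎$$

### A.6. Proof of Lemma 6

We use the reverse Chernoff bound of [10]. If $N$ is binomial with parameters $(n,p)$, where $p,\theta\le\frac12$ and $\theta^2np\ge3$, then each of the events $N\le(1-\theta)np$ and $N\ge(1+\theta)np$ has probability at least $e^{-9\theta^2np}$. For our $\theta$, this bound equals $e^{-27}r^{-1/2}$.

If instead $\theta>\frac12$, then $np<12+\frac29\log r$, and $\mathbb P(N=0)\ge e^{-2np}\ge e^{-27}r^{-1/2}$.

In each case, let $Y$ be the number of sets for which the event occurs. Then $\mathbb EY\ge e^{-27}\sqrt r$. Multinomial counts are negatively associated [9], so $\operatorname{Var}Y\le\mathbb EY$. Part (i) follows from $\mathbb P(Y>0)\ge\mathbb EY/(1+\mathbb EY)$, and part (ii) from Chebyshev's inequality. ∎

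### A.7. Proof of Theorem 3: lower bounds

**Construction.** Let $r$ be a power of $4$ and let $rp\le\frac12$. We need orthogonal $r\times r$ matrices $O,O'$ such that all entries of $O$, $O'$ and $OO'$ are $\pm r^{-1/2}$. For $r=4$, take $O=I-\frac12\mathbf 1\mathbf 1^T$ and $O'=\operatorname{diag}(-1,1,1,1)\,O$. In general, take Kronecker powers.

Let $\Omega=[0,1]\times\{1,\dots,r\}\times\{\pm1\}^2$, with the uniform measure and coordinates $(t,l,\varepsilon,\varepsilon')$. For disjoint intervals $A_1,\dots,A_r$ of length $p$, put
$$u_j=\varepsilon\,p^{-1/2}\mathbf 1_{A_j}(t),\qquad v_j=\varepsilon'\sqrt r\,O'_{jl}.$$
These functions are orthonormal and orthogonal to all functions of $t$. Moreover $|v_j|=1$.

To fill the first indices we use
$$P_q(t,t')=\mathbf 1\{q\text{ odd}\}+2\sum_{1\le k\le q/2}\varsigma_k\cos2\pi k(t-t'),\qquad\varsigma_k=\pm1 .$$
This kernel has rank $q$, eigenvalues $\pm1$, and eigenfunctions bounded by $\sqrt2$. With all signs positive we call it $P_q^+$, and $|P_q^+|\le q$. Otherwise we use the Rudin–Shapiro signs, for which $|\sum_{k\le m}\varsigma_kz^k|\le5\sqrt m$ on the unit circle [15]. Then $|P_q|\lesssim\sqrt q$.

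With $\lambda=cf(i)$ for a small constant $c$, define
$$W^{\rm pos}=\lambda\Big(P_{i-r}^++\sum_ju_j\otimes u_j\Big),\qquad W^{\rm ind}=\lambda\Big(P_{i-2r}+\sum_j(u_j\otimes v_j+v_j\otimes u_j)\Big).$$
Both have rank $i$, and all their nonzero eigenvalues have modulus $\lambda$. They satisfy
$$|W^{\rm pos}|\le\lambda(i+p^{-1}),\qquad|W^{\rm ind}|\lesssim\lambda(\sqrt i+p^{-1/2}).\tag{9}$$
The square roots in (9) are what separates indefinite kernels from positive ones.

List the trigonometric eigenfunctions first. For the remaining ones take $(Ou)_j$ in $W^{\rm pos}$, and $((Ou)_j\pm(Ov)_j)/\sqrt2$ in $W^{\rm ind}$. By the choice of $O$ and $O'$,
$$\|(Ou)_j\|_\infty=(rp)^{-1/2},\qquad\|(Ov)_j\|_\infty=1.\tag{10}$$

**The deviation.** Let $N_j$ count the sample points with $t\in A_j$.

In $T_n(W^{\rm pos})$, the $j$-th term has norm $\lambda N_j/(np)$, and the other terms have total rank at most $i-1$.

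In $T_n(W^{\rm ind})$, the $j$-th term is $\lambda(ab^T+ba^T)$, where $\|a\|^2=N_j/(np)$ and $\|b\|=1$. Its second singular value is $\lambda(\|a\|-|a^Tb|)\le\lambda\|a\|$, and the other terms have total rank at most $i-2$.

In both cases, $\sigma_i(T_n)\le\lambda\sqrt{N_j/(np)}$ whenever $N_j\le np$. By Lemma 6(i), with probability $\gtrsim1$,
$$\mathrm{Err}_i\gtrsim f(i)\Big(1\wedge\sqrt{\frac{\log(er)}{np}}\Big).\tag{11}$$

**Choice of parameters.** For $\mathcal C_3$, take $r=1$ and $p=\frac12e^{-2s(i-1)}$. For the other classes, let $r$ be the largest power of $4$ not exceeding $1\vee(i/3)$, and take $p=\frac12r^{-\beta}$ with
$$\beta=2s+1\ \text{ for }\mathcal C_1\text{ and }\mathcal C_2,\qquad\beta=2\delta\ \text{ for }\mathcal C_1',\qquad\beta=\delta\ \text{ for }\mathcal C_1^+ .$$
In these cases $1\le\beta\le2s+1$, and the non-trigonometric eigenfunctions have index at least $r$. In $\mathcal C_3$ they have index at least $i-1$. So (10) gives $\|\phi_k\|_\infty\le2g(k)$ in every class.

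Use $W^{\rm pos}$ in the following cases:

- $i=1$;
- the classes $\mathcal C_1^+$ and $\mathcal C_2$;
- $\mathcal C_1$ with $\delta\ge2s+1$;
- $\mathcal C_3$ with $\delta\ge2s$.

Use $W^{\rm ind}$ otherwise. By (9), the kernel is bounded by $M$ if $c$ is small enough, so it belongs to the class.

Now (11) is the required bound for every class except $\mathcal C_1'$. There it gives $i^{-\delta}\wedge\sqrt{\log(ei)/n}$.

**Small indices in $\mathcal C_1'$.** Let $r$ be the largest power of $4$ with $r^{2\delta}\le\sqrt n$. If $n$ is bounded or $i>r^{1/4}$, then $\log(ei)\asymp\log(en)$ and we are done. So assume that $n$ is large and $i\le r^{1/4}\le n^{1/8}$.

Use the kernel $W^{\rm ind}$ built for the index $3r$. Then
$$|\lambda_i|=\lambda\asymp n^{-1/4},\qquad\theta\asymp n^{-1/4}\sqrt{\log n}.$$
By Lemma 6(ii), with probability tending to one there is a set $J$ of $i$ intervals with $N_j\ge(1+\theta)np$. We can choose $J$ as a function of the $t$-coordinates.

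Let $\mathbf U,\mathbf V,\Psi$ be the $n\times r$ sample matrices, scaled by $n^{-1/2}$, of the $u_j$, the $v_j$ and the eigenfunctions of $P_r$. Then
$$T_n=\lambda(\mathbf V\mathbf U^T+\mathbf U\mathbf V^T+\Psi S\Psi^T),$$
where $S$ is a diagonal sign matrix. A subscript $J$ selects columns. Put $D_J=\operatorname{diag}(N_j/(np))_{j\in J}$, so that $\mathbf Y=\mathbf U_JD_J^{-1/2}$ has orthonormal columns. We have
$$\lambda^{-1}\mathbf V_J^TT_n\mathbf Y=\mathbf V_J^T\mathbf V_JD_J^{1/2}+(\mathbf V_J^T\mathbf U)(\mathbf V^T\mathbf Y)+(\mathbf V_J^T\Psi)S(\Psi^T\mathbf Y).$$

Conditionally on the $t$-coordinates, the entries of the four matrices in parentheses are sums with independent signs. Each of these matrices therefore has squared Hilbert–Schmidt norm $O_{\mathbb P}(ir/n)$. Likewise, $\|\mathbf V_J^T\mathbf V_J-I\|_{HS}=O_{\mathbb P}(i/\sqrt n)$. Since $r\le\sqrt n$,
$$\sigma_i(T_n)\ge\frac{\sigma_i(\mathbf V_J^TT_n\mathbf Y)}{\|\mathbf V_J\|_{op}}\ge\lambda\big(\sqrt{1+\theta}-O_{\mathbb P}(i/\sqrt n)\big).$$

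Finally, $i/\sqrt n\le n^{-3/8}=o(\theta)$. Hence, with probability tending to one,
$$\mathrm{Err}_i\gtrsim\lambda\theta\asymp\sqrt{\log n/n}.\qquad∎$$
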